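# Memory Recall as a Birthday Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the associative search model of free recall, each item cues the most similar item other than the one recalled just before it. For a symmetric $L\times L$ similarity matrix whose entries are otherwise independent with a common continuous distribution, Naim, Katkov, Romani and Tsodyks derived the law $\sqrt{3\pi L/2}$ for the mean number of items recalled as $L\to\infty$. We give a short and complete proof of this law and of the limiting distribution. The entire recall is generated from one Poisson clock whose rings carry independent random labels. A typical repeated label ends recall exactly when a specified one of three independent waiting times is the smallest. This reduces the model to the birthday problem with $3L$ days.

Keywords: Free recall, Tourist walk, Poisson process, Birthday problem

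---

People who try to reproduce a long list of words retrieve only part of it, and the fraction shrinks as the list grows. Naim et al. (2019), building on Romani et al. (2013) and Katkov et al. (2017), explained this with a search that stops producing items because it falls into a cycle. They obtained a square-root law with no adjustable constant and compared it with experiments, taking for $L$ the number $M$ of items held in memory. Here we are concerned with the mathematical law.

The model they solve has two ingredients:

- Each unordered pair of the $L$ items has a similarity. The similarities are independent and have a common continuous distribution.
- Recall starts at an item chosen uniformly, independently of the similarities. It always moves to the most similar other item, except that it may not undo the step it has just made.

Let $R$ be the number of distinct items ever visited, and let $\langle\cdot\rangle$ denote expectation.

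The same process appeared earlier in statistical physics, as the tourist walk with memory two in the random link model. Terçariol and Martinez (2008) found its limiting distribution and noted its resemblance to a random mapping on $3L$ points. Their derivation and that of Naim et al. are heuristic in part, as explained in the Discussion.

The case without symmetry shows what to aim for. There each new item brings an independent row of similarities, so recall is essentially sampling with replacement until the first repeat (Harris 1960). The probability that $k$ uniform samples from $n$ objects are distinct is

$$
Q_n(k)=\prod_{j=1}^{k-1}\Big(1-\frac jn\Big),\qquad\text{and}\qquad Q_n(k)\to e^{-y^2/2}\quad\text{as } n\to\infty,\ \frac{k}{\sqrt n}\to y. \tag{1}
$$

For symmetric similarities we prove that this formula applies with $n=3L$.

**Theorem.** *In the model above, as $L\to\infty$,*

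$$
P\big(R>x\sqrt L\big)\to e^{-x^2/6}\quad\text{for every } x>0, \tag{2}
$$

*and*

$$
\langle R\rangle\sim\sqrt L\int_0^\infty e^{-x^2/6}\,dx=\sqrt{\frac{3\pi L}{2}}. \tag{3}
$$

The idea is to recover sampling with replacement in spite of the symmetry. Think of similar items as close to each other. The current item searches by growing a ball around itself, and a Poisson clock runs while the ball grows. Each ring of the clock proposes a uniformly random item. A proposal is refused if it contradicts what earlier searches have revealed, which never happens for an unvisited item. The recalled items are therefore the distinct values in an initial segment of an independent sequence $U_1,U_2,\dots$.

Let $X_t$ be the time between rings $t$ and $t+1$. Away from repeats, $X_t$ is also the length of the step from $U_t$ to $U_{t+1}$. The effect of an isolated repeat $U_t=U_s$, with $s<t$, depends on the order of three of these independent times:

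| Order | Effect | Probability |
|---|---|---|
| $X_{t-1}<X_s$ | The proposal is refused | $1/2$ |
| $X_{s-1}<X_s<X_{t-1}$ | The walk turns back along its path until the next ring | $1/6$ |
| $X_s<\min\{X_{s-1},X_{t-1}\}$ | The walk enters a cycle | $1/3$ |

The times are independent of the labels, and well-separated repeats involve different times. Each repeat thus ends recall independently with probability $1/3$, just as if there were three times as many labels. The full proof is in the Supplemental material.

## Discussion

The constant $3$ and the distribution (2) are due to Terçariol and Martinez (2008), and Eq. (3) is the law of Naim et al. (2019). Both papers distinguish forward from backward motion after a return. They compute a return probability $1/(2L)$, then a trapping probability $2/3$ conditional on the return, and multiply. The first paper uses nested integrals and order statistics, and the second uses two conditional probabilities for row maxima.

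Both derivations take three things for granted: that the probabilities found for the first return apply afresh at later returns, that a walk which turns back goes on to a new item, and that rare long trajectories do not affect the mean. The sketch of Naim et al. is shorter than our proof because it omits these points. We know of no earlier complete proof.

The clock simplifies the calculation and also supplies the missing steps. The two probabilities become a single unconditional one, that a given one of three independent numbers is the smallest. Independence between repeats is built in. The ring that would have continued the forward motion also ends a backward excursion, so excursions need no separate construction.

The tools are borrowed. Exposing exponential lengths by their lack of memory is standard in first passage percolation (Davis and Prieditis 1993; Janson 1999), as is generating them from thinned Poisson processes with uniform labels (see e.g. Eckhoff et al. 2015). The constraint behind Eq. (S1) appears, for trajectories with no return, in Eq. (1) of Terçariol and Martinez. What we add is the use of one clock for the whole trajectory, returns included, and the resulting proof.

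Like the analytical solution of Naim et al., the theorem concerns independent similarities. It does not cover the correlated overlaps of neuronal representations at fixed sparseness.

---

# Supplemental material

## Methods

### Recall model

Let $L\ge3$. The trajectory depends only on the ranking of the similarities, which is uniformly random. We may therefore give the links $uv$ independent exponential lengths $d(u,v)=d(v,u)$ of mean $L$, and let the walk take the shortest link other than the one it arrived by. Each transition determines the next, so no new item is recalled once a transition has been repeated. We disregard ties, which have probability zero.

A link is *used* once the walk has crossed it in either direction. The *radius* $r(u)$ is the length of the longest step taken from $u$ so far, or $0$ if there has been none.

An item $u$ becomes a *trap* when the walk makes consecutive steps $p\to u\to q$ with $d(u,q)<d(p,u)$. Then $uq$ is the shortest of all links at $u$. Entering a trap by an unused link therefore repeats $u\to q$ and ends recall. Moreover, $r(u)$ never exceeds $d(p,u)$, since one of the links $up$, $uq$ is always allowed.

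### Solution of the recall model

**The clock.** Condition on the trajectory so far, including the lengths of its steps. All that a step from $u$ reveals about the unused links at $u$ is that they are longer than the step. By lack of memory, the unused links are conditionally independent, with

$$
d(u,v)=\max\{r(u),r(v)\}+\text{an exponential variable of mean } L. \tag{S1}
$$

Take a Poisson process of rate $1$, the *clock*, and count time zero as its first ring. Give ring $t$ an independent uniform label $U_t\in\{1,\dots,L\}$, and let $X_t$ be the clock time between rings $t$ and $t+1$. The $X_t$ are independent exponentials of mean $1$, independent of the labels.

Start at $U_1$. To make a step from the current item $u$, let $b$ be the length of the shortest used link at $u$ other than the one just arrived by, with $b=\infty$ if there is none.

- While $r(u)<b$, run the clock and raise $r(u)$ at unit speed.
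- If it rings with a label $v\ne u$ such that $uv$ is unused and $r(v)<r(u)$, pause the clock, set $d(u,v)=r(u)$, and move to $v$. Refuse all other rings.
- Once $r(u)\ge b$, which may be immediately, pause the clock and take the used link of length $b$.

This procedure has exactly the law of recall. Indeed, the rings with different labels form independent Poisson processes of rate $1/L$. If the radius grew indefinitely, the radii at the first acceptable ring of each label would thus have the joint law (S1). The procedure selects the smallest of these values and $b$, as recall does. Afterwards $r(u)$ is again the longest step from $u$, and the rest of the clock is a fresh Poisson process because it was paused at a stopping time. Induction on the steps gives the assertion.

Say that ring $t$ is *heard* if the clock is ever run that far, and that the index $t$ is *new* if $U_t\notin\{U_1,\dots,U_{t-1}\}$. An unvisited item has radius $0$ and no used links. It can be reached only by a ring with its label, and such a ring is always accepted. Hence:

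> $(\ast)$ The recalled items are exactly the labels of the rings heard. If ring $t$ is heard and $t$ is new, the walk moves to $U_t$ and stays there until ring $t+1$, which is heard when $r(U_t)=X_t$.

**Repeated labels.** Fix integers $k\geq1$ and $\ell\ge2$. A *match* is a pair $s<t\le k$ with $U_s=U_t$. Let $N$ be the number of matches. A match is *closing* if $s>1$ and $X_s<\min\{X_{s-1},X_{t-1}\}$. Consider two conditions:

(a) The $2N$ indices of the matches, listed with multiplicity, exceed $\ell$ and differ pairwise by more than $\ell$.

(b) Every match satisfies $X_t<\sum_{j=s-\ell+1}^{s}(X_{j-1}-X_j)^+$, where $z^+=\max\{z,0\}$.

We claim that, when both hold,

$$
R\le k\ \text{ if some match is closing},\qquad R\ge k-N\ \text{ if none is}. \tag{S2}
$$

Associate with a match the set $W=\{s-\ell+1,\dots,s\}\cup\{t-1\}$. By (a), these sets are disjoint for different matches and consist of new indices. The indices $s-\ell$ and $s+1$ are also new, and $s+1<t-1$.

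Take the matches in increasing order of $t$, up to the first closing one. We show by induction that after a non-closing match ring $t+1$ is heard, and that between rings $t$ and $t+1$ the walk stays among the items $U_j$ with $j\in W$.

Suppose this holds for all earlier matches. By $(\ast)$, ring $t$ is heard while the walk is at $U_{t-1}$ with radius $X_{t-1}$. Since the sets $W$ are disjoint, each $U_j$ with $s-\ell<j\le s$ has been visited only once. It therefore has radius $X_j$ and just two used links: one to $U_{j-1}$, of length $X_{j-1}$, and one to $U_{j+1}$, of length $X_j$. In particular, the link from $U_{t-1}$ to $U_s$ is unused. There are three cases.

1. If $X_{t-1}<X_s$, the ring is refused. The walk stays at $U_{t-1}$, where $b=\infty$, until ring $t+1$.
2. If $X_{s-1}<X_s<X_{t-1}$, the walk moves to $U_s$ and heads back through $U_{s-1},U_{s-2},\dots$. At $U_j$ we have $b=X_{j-1}$, so the clock must run for a time $(X_{j-1}-X_j)^+$ before the walk moves on to $U_{j-1}$. By (b), ring $t+1$ is heard before the walk can reach $U_{s-\ell}$.
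3. If the match is closing, the walk enters the trap $U_s$ by an unused link, and $R<t$.

This completes the induction. If no match is closing, the first $k$ rings are all heard, and they carry at least $k-N$ distinct labels. This proves (S2).

**The birthday problem.** Let $L\to\infty$ with $k/\sqrt L\to x>0$, and take $\ell=\lceil\log L\rceil$. A given pair is a match with probability $1/L$, and two distinct pairs are both matches with probability $1/L^2$. So $\langle N\rangle=O(1)$, and $P(N\ge\ell)\to0$. A union bound over single pairs and over pairs of pairs shows that (a) fails with probability

$$
O\big(k\ell/L+k^3\ell/L^2\big)\to0 .
$$

Given labels satisfying (a), each match violates (b) with a probability $\varepsilon_\ell$ that depends only on $\ell$. The sum in (b) contains at least $\lfloor\ell/2\rfloor$ independent, identically distributed terms of positive mean, and all its terms are nonnegative. Hence $\varepsilon_\ell\to0$. The probability that (a) holds and (b) fails is at most $\varepsilon_\ell\langle N\rangle\to0$.

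Again given labels satisfying (a), the triples $\{s-1,s,t-1\}$ of different matches are disjoint. By symmetry, no match is closing with probability exactly $(2/3)^N$.

Now give each index one of three colours, independently and uniformly. Given the same labels, the probability that no match has both indices of the same colour is also $(2/3)^N$. But this event says that $k$ uniform samples from the $3L$ label–colour pairs are distinct. Thus, by (1),

$$
P(\text{no match is closing})=Q_{3L}(k)+o(1)\to e^{-x^2/6}. \tag{S3}
$$

Together with (S2), this gives

$$
P(R>k)\le e^{-x^2/6}+o(1),\qquad P(R>k-\ell)\ge e^{-x^2/6}-o(1).
$$

Taking $k=\lfloor x\sqrt L\rfloor$ in the first inequality and $k=\lfloor x\sqrt L\rfloor+\ell$ in the second proves (2).

**The mean.** It remains to bound the tail uniformly in $L$. For an integer $1\le m\le L/12$, split the indices $1,\dots,6m$ into $2m$ consecutive triples. Whatever the earlier labels, each index is new with probability at least $1/2$.

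For each of the first $m$ triples $(s-1,s,s+1)$, mark the item $U_s$ if all three indices are new and $X_s<X_{s-1}<1$. Given the earlier triples, this has probability at least $\alpha=(1-e^{-1})^2/16$. The number $B$ of marked items therefore stochastically dominates a binomial variable with parameters $m$ and $\alpha$. By $(\ast)$, once these rings have been heard, every marked item is a trap whose radius stays below $1$.

Call one of the last $m$ triples $(t-2,t-1,t)$ a *hit* if $t-2$ and $t-1$ are new, $X_{t-1}>1$, and $U_t$ is marked. Given the earlier triples, this has probability at least $B/(4eL)$.

A hit forces $R<t$. This is clear if ring $t$ is not heard. If it is heard, the walk is at $U_{t-1}$ with radius greater than $1$, and the only used link there leads to the unmarked item $U_{t-2}$. The ring is then accepted, and the walk enters a trap by an unused link. Consequently

$$
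P(R>6m)\le\big\langle e^{-mB/(4eL)}\big\rangle\le\big(1-\alpha+\alpha e^{-m/(4eL)}\big)^m\le e^{-cm^2/L}, \tag{S4}
$$

where $c=\alpha/(8e)$ and we used $1-e^{-y}\ge y/2$ for $0\le y\le1$.

For $12\le x\le\sqrt L$, take $m=\lfloor x\sqrt L/12\rfloor$ to get

$$
P\big(R>x\sqrt L\big)\le e^{-c(x/12-1)^2}.
$$

For $x>\sqrt L$ the probability is zero. Dominated convergence and (2) now give

$$
\frac{\langle R\rangle}{\sqrt L}=\int_0^\infty P\big(R>x\sqrt L\big)\,dx\ \longrightarrow\ \int_0^\infty e^{-x^2/6}\,dx=\sqrt{\frac{3\pi}{2}},
$$

which is (3). $\blacksquare$
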